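\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}_\alpha}
\newcommand{\cV}{\mathcal{V}_\alpha}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
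\newcommand{\bD}{\boldsymbol{\Delta}}

\begin{document}
\title{On the Escaping Efficiency of Distributed Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Cao, Wu, Yuan
and Sayed on the excess risk of centralized, consensus and diffusion learning
near a local minimizer of a nonconvex risk. Three results are obtained. First,
each algorithm tracks a linear reference model that can be solved by
inspection. One application of Gronwall's inequality shows this, and the theorem
then follows from two geometric sums. Second, the argument needs less than the
original: the Hessian has to exist only at the minimizer, and it may be
singular. Third, the effect of unequal local Hessians is computed explicitly. It
is quadratic in their disagreement, so it is negligible when the disagreement is
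treated as vanishing, as in the original proof. An example shows that it must be
kept when the disagreement is a fixed constant.
\end{abstract}

\section{Introduction and related works}
Training data are now routinely spread over many machines, and the way these
machines cooperate affects the model they learn. A \emph{centralized} method
updates one shared model. In \emph{decentralized} methods, such as
\emph{consensus} and \emph{diffusion} \cite{Nedic,Sayed}, each agent keeps its
own model and averages it with those of its neighbors. The experiments in
\cite{Kong} and the analysis in \cite{ZhuSAM} indicate that the resulting
disagreement can help generalization.

Cao, Wu, Yuan and Sayed \cite{Cao} explained this effect through the speed at
which the iterates move away from a local minimizer. Their main result
\cite[Theorem III.7]{Cao} covers $O(1/\mu)$ iterations with step size $\mu$ and
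batch size $B$. It expresses the excess risk as a noise term of order $\mu/B$,
shared by the three methods, plus a heterogeneity term of order $\mu^2$, present
only in the decentralized ones. The proof occupies five appendices. It solves
three coupled pairs of recursive inequalities, for the second moments of the
iterates, their fourth moments, and the linearization error. It then evaluates
the linearized model using block inverses, approximate powers of block matrices,
block Kronecker products and a Lyapunov equation.

Two choices make these steps unnecessary. We compare the algorithm with a model
in which the noise and the curvature act only through their network averages, so
that the model has an explicit solution. We also expand the gradients at the
iterates of this model rather than at the true iterates, so that no preliminary
bound on the true iterates is needed.

\textbf{Notation.} Random quantities are set in bold. The symbol $\|\cdot\|$ is
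the Euclidean or spectral norm, and $\|v\|_\Sigma^2=v^\T\Sigma v$, with the same
meaning for $\|v^\T\|_\Sigma^2$. Numerical subscripts denote moment norms:
$\|\bv\|_p=(\E\|\bv\|^p)^{1/p}$. The vector $\col\{v_k\}$ stacks the blocks
$v_1,\dots,v_K$, and $\one\in\R^K$ is the all-ones vector. The terms $O(\cdot)$
and $o(\cdot)$ refer to $\mu\to0$ and may have either sign.

\subsection{Related works}
Escaping efficiency was introduced for a single agent in \cite{ZhuNoise}. The
multi-agent analysis in \cite{Cao} builds on the frozen-Hessian models of
\cite{Sayed,Vlaski}, and its extension to adversarial training \cite{CaoAdv}
takes the same route. We know of no other proof of the theorem. The closest
later work is \cite{Versini}, which expands the stationary bias and variance of
diffusion for strongly convex, four times differentiable local risks. The two
parts of the deterministic bias found in \cite[Section 3]{Versini} are the
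steady-state counterparts of the vectors $b_n$ and $c_n$ below. The work
\cite{Wang} computes the variance of the disagreement in a linearized model with
identical local risks.

The tools we use are classical. Comparison with a linear recursion driven by the
noise at the minimizer is standard in stochastic approximation
\cite{Polyak,Kushner}, and networks were compared with a centralized reference
recursion in \cite{Chen}. Measuring the defect along a known trajectory and then
applying Gronwall's inequality is the usual convergence argument for one-step
integrators \cite{Hairer}.

\subsection{Contribution}
The model and the functions $e$, $f_{con}$ and $f_{dif}$ below are due to
\cite{Cao}. None of the lemmas of that paper is used. We add the following.

(1) We introduce the reference model \eqref{ref} and prove, with one scalar
recursion, that the true algorithms track it. The same argument handles all
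three methods and every batch size.

(2) We weaken the hypotheses. The proof in \cite{Cao} uses third derivatives of
the risks, a derivative of the noise covariance, the inverse of the Hessian, and
fourth moments of the starting points. Ours uses none of them.

(3) We make the role of the Hessian disagreement $\epsilon$ precise. A term of
size $O(\epsilon^2\mu^2)$ arises in \cite[Appendix E]{Cao} and is counted there
as $o(\mu^2)$, which amounts to letting $\epsilon\to0$. With this reading we
recover the theorem exactly as printed. For fixed $\epsilon>0$ the printed
remainder can fail, and our theorem supplies the missing term for every value of
$\epsilon$.

\section{Problem Statement}
\subsection{Empirical risk minimization}
Agent $k\in\{1,\dots,K\}$ holds samples $x_{k,1},\dots,x_{k,N_k}$ and a loss
$Q_k$, which need not be convex. For $w\in\R^M$, the local and aggregate risks
are
\begin{equation}
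J_k(w)=\frac1{N_k}\sum_{j=1}^{N_k}Q_k(w;x_{k,j}),\qquad
J(w)=\frac1K\sum_{k=1}^KJ_k(w).
\end{equation}
We fix a local minimizer $w^\star$ of $J$. The gradients $\nabla J_k(w^\star)$
sum to zero, but they need not vanish individually.

\subsection{Stochastic gradient algorithms}
Communication is described by a $K\times K$ matrix $A=[a_{\ell k}]$.
\begin{assumption}\label{as:graph}
(\textbf{Connected graph}). The matrix $A$ is symmetric and doubly stochastic,
its positive entries define a connected graph, and $a_{kk}>0$ for some $k$.
\hfill$\square$
\end{assumption}
By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $A$ and all other
eigenvalues lie in $(-1,1)$. Hence
\begin{equation}\label{eig}
A=\tfrac1K\one\one^\T+V_\alpha P_\alpha V_\alpha^\T,\qquad
\rho\triangleq\|P_\alpha\|<1,
\end{equation}
where $P_\alpha$ is diagonal and the columns of $V_\alpha$ form an orthonormal
basis of $\one^\perp$.

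At time $n\ge0$, agent $k$ draws $\bx_{k,n}^1,\dots,\bx_{k,n}^B$ uniformly from
its samples. All draws are independent of one another and of the starting points
$\bw_{k,-1}$. Writing
$\widehat\nabla_{k,n}(w)=\frac1B\sum_{m=1}^B\nabla Q_k(w;\bx_{k,n}^m)$, the
decentralized updates are
\begin{align}
\text{consensus:}\quad
\bw_{k,n}&=\sum_\ell a_{\ell k}\bw_{\ell,n-1}
 -\mu\widehat\nabla_{k,n}(\bw_{k,n-1}),\label{con}\\
\text{diffusion:}\quad
\bw_{k,n}&=\sum_\ell a_{\ell k}\big(\bw_{\ell,n-1}
 -\mu\widehat\nabla_{\ell,n}(\bw_{\ell,n-1})\big).\label{dif}
\end{align}
The centralized method is \eqref{dif} with $A=\frac1K\one\one^\T$ and a common
starting point.

\subsection{Escaping efficiency from local minima}
\begin{definition}
(\textbf{Escaping efficiency} \cite{Cao}). The escaping efficiency at time $n$
is the mean excess risk
\begin{equation}
\ER_n\triangleq\frac1K\sum_{k=1}^K\E J(\bw_{k,n})-J(w^\star).
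\end{equation}
The subscripts $cen$, $con$ and $dif$ indicate the algorithm. \hfill$\square$
\end{definition}

\section{Escaping efficiency of multi-agent learning}
\subsection{Modeling conditions}
The batch size $B\ge1$ may depend on $\mu$ in any way.
\begin{assumption}\label{as:init}
(\textbf{Starting points}). For every $k$,
$\E\|\bw_{k,-1}-w^\star\|^2=o(\mu/B)$. \hfill$\square$
\end{assumption}
By Jensen's inequality, this follows from the condition
$\E\|\bw_{k,-1}-w^\star\|^4=o(\mu^2/B^2)$ imposed in \cite{Cao}.
\begin{assumption}\label{as:smooth}
(\textbf{Smoothness}). Each $\nabla Q_k(\cdot\,;x)$ is $L$-Lipschitz, and the
Hessians $H_k^\star=\nabla^2J_k(w^\star)$ exist, that is, each $\nabla J_k$ is
differentiable at $w^\star$. \hfill$\square$
\end{assumption}
Thus $\|H_k^\star\|\le L$, and there is a nondecreasing function
$\omega:[0,\infty)\to[0,2L]$, with $\omega(t)\to0$ as $t\to0$, such that
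\begin{equation}\label{omega}
\|\nabla J_k(w^\star-v)-\nabla J_k(w^\star)+H_k^\star v\|
\le\omega(\|v\|)\|v\|\qquad\text{for all $k$ and $v$}.
\end{equation}
We set
\begin{equation}
\bar H=\frac1K\sum_kH_k^\star,\qquad D=I-\mu\bar H,\qquad
\epsilon=\max_k\|H_k^\star-\bar H\|,\qquad
G=\max_{k,j}\|\nabla Q_k(w^\star;x_{k,j})\|.
\end{equation}
In \cite{Cao} the number $\epsilon$ is assumed small; we need only the automatic
bound $\epsilon\le2L$. We take $\mu\le1/L$. Since $\bar H$ is positive
semidefinite at a local minimizer, this gives $\|D\|\le1$.

Throughout, $T>0$ is an arbitrary constant and $n$ ranges over the horizon
\begin{equation}\label{horizon}
\mu(n+1)\le T.
\end{equation}
All estimates are uniform in such $n$. They depend only on $K,L,G,\rho,T$, the
function $\omega$, and the rate in Assumption~\ref{as:init}. In particular, the
losses may vary with $\mu$ as long as these bounds are common to all of them,
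which gives a meaning to the regime $\epsilon\to0$.

\subsection{Properties of gradient noise}
For $v=\col\{v_k\}\in\R^{KM}$, define the stacked mini-batch gradient and its
noise by
\begin{equation}
\bg_n(v)=\col\{\widehat\nabla_{k,n}(w^\star-v_k)\},\qquad
\bs_n(v)=\bg_n(v)-\col\{\nabla J_k(w^\star-v_k)\}.
\end{equation}
For every realization, $\bg_n$ is $L$-Lipschitz and $\bs_n$ is $2L$-Lipschitz.
The map $\bs_n$ is independent of the past, and $\E\bs_n(v)=0$ for each $v$. Let
$\bar{\bs}_n\in\R^M$ be the average of the $K$ blocks of $\bs_n(0)$, and let
$\bar R_s$ be its covariance matrix when $B=1$. Averaging $B$ independent draws
divides covariances by $B$, so
\begin{equation}\label{noise}
\E\|\bs_n(0)\|^2\le KG^2/B,\qquad
\E\,\bar{\bs}_n\bar{\bs}_n^\T=\bar R_s/B,\qquad \Tr(\bar R_s)\le G^2.
\end{equation}
Finally, put $d=\col\{\nabla J_k(w^\star)\}$ and
$\cH=\mathrm{diag}\{H_1^\star,\dots,H_K^\star\}$. Applying \eqref{omega} to each
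block gives
\begin{equation}\label{taylor}
\bg_n(v)=d-\cH v+\bs_n(v)+r(v),\qquad
\|r(v)\|\le\varphi(v)\triangleq\omega(\|v\|)\|v\|.
\end{equation}

\subsection{Network performance analysis}
Let $\cA$, $\cV$, $\cP$ and $\Pi$ be the Kronecker products of $A$, $V_\alpha$,
$P_\alpha$ and $\frac1K\one\one^\T$ with $I_M$. For all three methods, the error
$\bz_n=\col\{w^\star-\bw_{k,n}\}$ obeys
\begin{equation}\label{true}
\bz_n=\cA\bz_{n-1}+\mu\cA_2\,\bg_n(\bz_{n-1}),
\end{equation}
with $\cA_2=I$ for consensus, $\cA_2=\cA$ for diffusion, and $\cA_2=\cA=\Pi$ for
the centralized method. In each case $\|\cA\|=\|\cA_2\|=1$,
$\Pi\cA=\Pi\cA_2=\Pi$ and $\Pi d=0$. Since $\cA_2-\Pi=(I-\Pi)\cA_2$, relation
\eqref{eig} yields
\begin{equation}\label{mix}
\|\cA^j(\cA_2-\Pi)v\|\le\rho^j\|\cA_2v\|\le\rho^j\|v\|,\qquad j\ge0.
\end{equation}
The error made by replacing $\cA_2$ with $\Pi$ therefore does not build up over
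time. We make this replacement in the noise and curvature terms of
\eqref{taylor}, and define the \emph{reference model}
\begin{equation}\label{ref}
\by_n=\cA\by_{n-1}+\mu\cA_2d+\mu\Pi\big(\bs_n(0)-\cH\by_{n-1}\big),
\qquad\by_{-1}=0.
\end{equation}
Its solution is built from three sums:
\begin{equation}\label{buc}
b_n=\sum_{j=0}^n\cA^j\cA_2d,\qquad
\bu_n=\mu\sum_{i=0}^nD^{n-i}\bar{\bs}_i,\qquad
c_n=\frac\mu K\sum_{i=1}^nD^{n-i}\sum_{k=1}^K(H_k^\star-\bar H)\,b_{k,i-1},
\end{equation}
where $b_{k,n}$ is the $k$-th block of $b_n$ and empty sums are zero. They
describe, in order, the disagreement among the agents, the fluctuation of their
average, and the drift of their average. The natural scale $\sigma>0$ is given by
\begin{equation}
\sigma^2\triangleq\frac\mu B+\mu^2\|\cA_2d\|^2 .
\end{equation}
We have $\sigma^2=O(\mu/B+\mu^2)\to0$ in all cases, and $\sigma^2=\mu/B$ for the
centralized method, where $\cA_2d=\Pi d=0$.

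\begin{lemma}\label{lem:ref}
(\textbf{Solution of the reference model}). Under Assumptions \ref{as:graph} and
\ref{as:smooth},
\begin{equation}\label{sol}
\by_n=\mu b_n+\one\otimes(\bu_n-\mu c_n),\qquad \sum_kb_{k,n}=0.
\end{equation}
On the horizon \eqref{horizon}, $\|\by_n\|_2\le\|\by_n\|_4=O(\sigma)$ and
$\|\varphi(\by_n)\|_2=o(\sigma)$.
\end{lemma}
\begin{proof}
The computation is in Appendix \ref{ap:ref}.
\end{proof}

\begin{lemma}\label{lem:track}
(\textbf{Tracking}). Under Assumptions \ref{as:graph}, \ref{as:init} and
\ref{as:smooth}, $\|\bz_n-\by_n\|_2=o(\sigma)$ on the horizon \eqref{horizon}.
\end{lemma}
\begin{proof}
The Gronwall argument is in Appendix \ref{ap:track}.
\end{proof}

The three parts of \eqref{sol} are orthogonal in mean square, and each
contributes one term to the excess risk.

\begin{theorem}\label{thm}
(\textbf{Escaping efficiency of the three algorithms}). Under Assumptions
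\ref{as:graph}, \ref{as:init} and \ref{as:smooth}, uniformly on the horizon
\eqref{horizon},
\begin{align}
\ER_{n,cen}&=\frac\mu Be(n)+o\Big(\frac\mu B\Big),\label{t1}\\
\ER_{n,a}&=\frac\mu Be(n)+\mu^2f_a(n)+\mu^2q_a(n)+o\Big(\frac\mu B+\mu^2\Big),
\qquad a\in\{con,dif\},\label{t2}
\end{align}
where
\begin{align}
e(n)&=\frac14\Tr\Big(\big(I-(I-\mu\bar H)^{2(n+1)}\big)\bar R_s\Big),\\
f_{con}(n)&=\frac1{2K}
 \big\|d^\T\cV(I-\cP)^{-1}(I-\cP^{n+1})\big\|^2_{I\otimes\bar H},\\
f_{dif}(n)&=\frac1{2K}
 \big\|d^\T\cV\cP(I-\cP)^{-1}(I-\cP^{n+1})\big\|^2_{I\otimes\bar H},
\end{align}
and, with $c_n$ computed from \eqref{buc} for algorithm $a$,
\begin{equation}\label{q}
0\le q_a(n)\triangleq\frac12\|c_n\|_{\bar H}^2
\le\frac{LG^2}{2(1-\rho)^2}\,(\epsilon\mu n)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Appendix \ref{ap:thm} derives the result from the two lemmas.
\end{proof}

\begin{corollary}\label{cor}
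(\textbf{Theorem III.7 of \cite{Cao}}). Suppose in addition that
$1/B=O(\mu^\eta)$ for some $\eta\ge0$. Then, for $n\le O(1/\mu)$,
\begin{align}
\ER_{n,cen}&=\frac\mu Be(n)+o(\mu^{1+\eta}),\label{c1}\\
\ER_{n,a}&=\frac\mu Be(n)+\mu^2f_a(n)+O(\epsilon^2\mu^2)+o(\mu^2)
 +o(\mu^{1+\eta}),\qquad a\in\{con,dif\}.\label{c2}
\end{align}
The term $O(\epsilon^2\mu^2)$ can be deleted, which gives the formulas printed in
\cite{Cao}, if $\epsilon\to0$. It can also be deleted for arbitrary $\epsilon$ if
$\eta<1$ or $\mu n\to0$.
\end{corollary}
\begin{proof}
Insert $\mu/B=O(\mu^{1+\eta})$ and \eqref{q} into \eqref{t1}--\eqref{t2}. The
term $\mu^2q_a(n)$ is $o(\mu^2)$ if $\epsilon\mu n\to0$, and it is
$o(\mu^{1+\eta})$ if $\eta<1$.
\end{proof}

\section{Role of the Hessian disagreement}
The term $q_a$ cannot be dropped for a fixed $\epsilon\in(0,1)$, however small.
Take $K=2$, $M=1$, one sample per agent, and
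\begin{equation}
J_1(w)=\frac{1+\epsilon}2w^2+w,\qquad J_2(w)=\frac{1-\epsilon}2w^2-w,\qquad
A=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix}.
\end{equation}
Then $w^\star=0$, $\bar H=1$, $\bar R_s=0$, $d=(1,-1)^\T$ and $Ad=d/2$. Start
both agents at $0$ and let $B=n=\lceil1/\mu\rceil$, so that $\eta=1$. For
consensus, \eqref{buc} gives $b_i=(2-2^{-i})d$. Hence $f_{con}(n)\to2$ and
\begin{equation}
c_n=\epsilon\mu\sum_{i=1}^n(1-\mu)^{n-i}(2-2^{1-i})
\longrightarrow2\epsilon(1-\mathrm e^{-1}).
\end{equation}
By Theorem \ref{thm},
\begin{equation}
\mu^{-2}\,\ER_{n,con}\longrightarrow2+2\epsilon^2(1-\mathrm e^{-1})^2,
\end{equation}
whereas \eqref{c2} without its $O(\epsilon^2\mu^2)$ term would give the limit
$2$. For diffusion, $\cA_2d=d/2$ and both limits are divided by $4$. The order
$\epsilon^2\mu^2$ in \eqref{c2} is therefore sharp. Since $q_a\ge0$, the extra
term only widens the gap between decentralized and centralized learning that was
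found in \cite{Cao}.

\section{Conclusion}
For $O(1/\mu)$ iterations near a local minimizer, a network behaves to leading
order like one centralized linear fluctuation plus a deterministic offset at each
agent. We proved this directly and read off the escaping efficiency of the three
algorithms. The constants grow like $\mathrm e^{LT}$, so the argument concerns
the finite horizon of the main theorem of \cite{Cao} and does not address the
steady state.

\appendices

\section{Proof for Lemma \ref{lem:ref}: Solution of the reference model}
\label{ap:ref}
Since $\Pi\cA^j\cA_2d=\Pi d=0$, the blocks of $b_n$ sum to zero. Suppose that
$\by_{n-1}=\mu b_{n-1}+\one\otimes\bv_{n-1}$, as is true for $n=0$ with
$\bv_{-1}=0$. Because $b_n=\cA b_{n-1}+\cA_2d$, recursion \eqref{ref} gives
$\by_n=\mu b_n+\one\otimes\bv_n$ with
\begin{equation}
\bv_n=D\bv_{n-1}+\mu\bar{\bs}_n-\frac{\mu^2}K\sum_kH_k^\star b_{k,n-1}.
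\end{equation}
Here $H_k^\star$ can be replaced by $H_k^\star-\bar H$, since
$\sum_kb_{k,n-1}=0$. Iterating gives $\bv_n=\bu_n-\mu c_n$, which is \eqref{sol}.

We now bound the three parts. From \eqref{mix} with $v=d$, and from
$\sum_k\|b_{k,i}\|\le\sqrt K\|b_i\|$, we get
\begin{equation}\label{bc}
\|b_n\|\le\frac{\|\cA_2d\|}{1-\rho},\qquad
\|c_n\|\le\frac{\epsilon\mu n\,\|\cA_2d\|}{\sqrt K(1-\rho)}.
\end{equation}
Thus $\mu b_n$ and $\mu c_n$ are $O(\sigma)$. The vector $\bu_n$ is a sum of
$S=KB(n+1)$ independent zero-mean vectors, one per draw, each of norm at most
$2G\mu/(KB)$. When $\E\|\bu_n\|^4$ is expanded as a sum over four indices, every
term in which some index occurs exactly once vanishes. At most $3S^2$ terms
remain, so by \eqref{horizon},
\begin{equation}
\E\|\bu_n\|^4\le3S^2\Big(\frac{2G\mu}{KB}\Big)^4
\le\frac{48G^4T^2}{K^2}\cdot\frac{\mu^2}{B^2}=O(\sigma^4).
\end{equation}
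This proves $\|\by_n\|_4=O(\sigma)$. Finally, separating the cases
$\|v\|\le\sqrt\sigma$ and $\|v\|>\sqrt\sigma$ shows that
$\varphi(v)\le\omega(\sqrt\sigma)\|v\|+2L\|v\|^2/\sqrt\sigma$. Therefore
\begin{equation}
\|\varphi(\by_n)\|_2\le\omega(\sqrt\sigma)\,\|\by_n\|_2
 +\frac{2L}{\sqrt\sigma}\,\|\by_n\|_4^2=o(\sigma).
\end{equation}

\section{Proof for Lemma \ref{lem:track}: Tracking}\label{ap:track}
Let $\bD_n=\bz_n-\by_n$. Subtract \eqref{ref} from \eqref{true}, add and subtract
$\mu\cA_2\bg_i(\by_{i-1})$, and apply \eqref{taylor} at $v=\by_{i-1}$. This gives
the identity
\begin{align}
\bD_i=\cA\bD_{i-1}
&+\underbrace{\mu\cA_2\big(\bg_i(\bz_{i-1})-\bg_i(\by_{i-1})\big)}_{(a)}
 +\underbrace{\mu\cA_2\,r(\by_{i-1})}_{(b)}\notag\\
&+\underbrace{\mu\cA_2\big(\bs_i(\by_{i-1})-\bs_i(0)\big)}_{(c)}
 +\underbrace{\mu(\cA_2-\Pi)\big(\bs_i(0)-\cH\by_{i-1}\big)}_{(d)}.\label{diff}
\end{align}
Hence $\bD_n$ equals $\cA^{n+1}\bz_{-1}$ plus the sum over $0\le i\le n$ of
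$\cA^{n-i}$ applied to the four marked terms. Assumption \ref{as:init} gives
$\|\cA^{n+1}\bz_{-1}\|_2\le\|\bz_{-1}\|_2=o(\sigma)$. We bound the four sums in
the norm $\|\cdot\|_2$, using $\|\cA\|=\|\cA_2\|=1$ and Lemma \ref{lem:ref}.
\begin{itemize}
\item[(a)] Since $\bg_i$ is $L$-Lipschitz, this sum is at most
$\mu L\sum_{i=0}^n\|\bD_{i-1}\|_2$.
\item[(b)] This sum is at most $T\max_i\|\varphi(\by_{i-1})\|_2=o(\sigma)$.
\item[(c)] The vector $\by_{i-1}$ depends only on draws made before time $i$, so
the $i$-th summand has zero mean given those draws. The summands are therefore
orthogonal in mean square, and the sum is at most
$2L\mu\sqrt{n+1}\,\max_i\|\by_{i-1}\|_2=O(\sqrt\mu\,\sigma)$.
\item[(d)] By \eqref{mix} and \eqref{noise}, this sum is at most
$\frac\mu{1-\rho}\big(G\sqrt{K/B}+L\max_i\|\by_{i-1}\|_2\big)$. This is
$O(\sqrt\mu\,\sigma)$, because $\mu/\sqrt B\le\sqrt\mu\,\sigma$.
\end{itemize}
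Consequently there is a number $\delta=o(\sigma)$, independent of $n$, such that
\begin{equation}
\|\bD_n\|_2\le\delta+\mu L\sum_{i=0}^n\|\bD_{i-1}\|_2
\end{equation}
for all $n\ge-1$ satisfying \eqref{horizon}. Induction on $n$ gives
$\|\bD_n\|_2\le\delta(1+\mu L)^{n+1}\le\delta\,\mathrm e^{LT}=o(\sigma)$.

\section{Proof for Theorem \ref{thm}}\label{ap:thm}
For $v,v'\in\R^M$ we have
\begin{equation}
|J(w^\star-v')-J(w^\star-v)|\le L\big(\|v\|+\|v'-v\|\big)\|v'-v\|,\qquad
\Big|J(w^\star-v)-J(w^\star)-\tfrac12\|v\|_{\bar H}^2\Big|
\le\omega(\|v\|)\|v\|^2.
\end{equation}
Both follow by integrating $\nabla J$ along a segment and using
$\nabla J(w^\star)=0$, together with the Lipschitz bound for the first and
\eqref{omega} for the second. Apply them to the blocks of $\by_n$ and $\bz_n$,
sum over $k$, and take expectations. The Cauchy--Schwarz inequality and the two
lemmas give
\begin{equation}\label{risk}
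\Big|K\,\ER_n-\tfrac12\E\|\by_n\|^2_{I\otimes\bar H}\Big|
\le L\big(\|\by_n\|_2+\|\bD_n\|_2\big)\|\bD_n\|_2
 +\|\by_n\|_2\|\varphi(\by_n)\|_2=o(\sigma^2).
\end{equation}
Now insert \eqref{sol}. The cross terms vanish because $\sum_kb_{k,n}=0$ and
$\E\bu_n=0$, so
\begin{equation}\label{split}
\ER_n=\frac12\E\|\bu_n\|_{\bar H}^2+\frac{\mu^2}{2K}\|b_n\|^2_{I\otimes\bar H}
 +\frac{\mu^2}2\|c_n\|_{\bar H}^2+o(\sigma^2).
\end{equation}

For the first term, the identity $2\mu\bar H=I-D^2+\mu^2\bar H^2$ and telescoping
give
\begin{equation}
2\mu\sum_{j=0}^n\bar HD^{2j}=I-D^{2(n+1)}+\mu^2\sum_{j=0}^n\bar H^2D^{2j},
\end{equation}
and the last term has norm at most $\mu TL^2$. The $\bar{\bs}_i$ are independent
with zero mean, so \eqref{noise} yields
\begin{equation}
\frac12\E\|\bu_n\|_{\bar H}^2
=\frac{\mu^2}{2B}\sum_{j=0}^n\Tr\big(\bar HD^{2j}\bar R_s\big)
=\frac\mu Be(n)+O\Big(\frac{\mu^2}B\Big)=\frac\mu Be(n)+o(\sigma^2).
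\end{equation}
For the centralized method $b_n=0$, $c_n=0$ and $\sigma^2=\mu/B$, which proves
\eqref{t1}.

For the second term, \eqref{eig} and $\Pi\cA_2d=0$ give
\begin{equation}
b_n=\cV\sum_{j=0}^n\cP^j\,\cV^\T\cA_2d
=\cV(I-\cP^{n+1})(I-\cP)^{-1}\cV^\T\cA_2d.
\end{equation}
Here $\cV^\T\cA_2d$ equals $\cV^\T d$ for consensus and $\cP\cV^\T d$ for
diffusion. Since $\cV^\T(I\otimes\bar H)\cV=I\otimes\bar H$, the second term of
\eqref{split} is exactly $\mu^2f_a(n)$.

The third term is $\mu^2q_a(n)$ by definition, which proves \eqref{t2}. The bound
\eqref{q} follows from \eqref{bc}, $\|\bar H\|\le L$ and
$\|\cA_2d\|^2\le KG^2$. \hfill$\square$

\medskip
\emph{Remark.} We have worked with the true iterates. The statement in \cite{Cao}
also mentions the short-term model
$\bz_n'=\cA\bz_{n-1}'+\mu\cA_2\big(d-\cH\bz_{n-1}'+\bs_n(\bz_{n-1})\big)$ with
$\bz_{-1}'=\bz_{-1}$, and the same expansions hold for it. Indeed,
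$\bz_i'-\by_i$ satisfies \eqref{diff} with $(a)$ replaced by
$-\mu\cA_2\cH(\bz_{i-1}'-\by_{i-1})$, with $(b)$ absent, and with $\bz_{i-1}$ in
place of $\by_{i-1}$ in $(c)$. The two lemmas give $\|\bz_{i-1}\|_2=O(\sigma)$,
so Appendices \ref{ap:track} and \ref{ap:thm} apply to $\bz_n'$ with the same
bounds.

\end{document}
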